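\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{observation}[definition]{Observation}
\newcommand{\name}[1]{\textsc{#1}}

\title{The Memory Cost of Semi-Potentials\\ in Finite Two-Player Sequential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lazy improvement is a semi-potential for finite sequential games: it lets a player move to any better outcome within her reach, and yet it terminates. It is uncoupled, but it relies on the choices that a strategy makes at vertices which this very strategy avoids. We show that some such hidden memory is indispensable. There is a two-player game tree of depth five whose reduced normal form admits no uncoupled semi-potential.

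More precisely, let every reduced strategy be compatible with at most $p$ leaves, so that a reduced profile takes $O(p\log p)$ bits. An uncoupled semi-potential can require states of $\Omega(p^{5/4})$ bits, even if the players use them to exchange arbitrary messages. This exponent is exact for two-player trees of bounded depth, since $O(d\,p^{5/4}\log p)$ bits suffice at depth $d$. Semi-potentials that ignore the preferences, or that are uncoupled and tolerate a player with cyclic preferences, need $\Theta(p^2)$ bits in the worst case. Lazy improvement attains this bound.
\end{abstract}

\section{Introduction}

Players who keep switching to better strategies can stop only at a Nash equilibrium, but nothing obliges them to stop. They always do in finite potential games \cite{MS}, whereas very small sequential games already have improvement cycles. \name{Kukushkin} \cite{K} showed that these cycles are caused by the way in which the improvements are carried out. A \emph{semi-potential} is an acyclic restriction of the improvement relation that still lets each player reach every better outcome she could reach before. Every finite sequential game has one: a player should alter her choices along the new play, and nowhere else.

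\name{Le Roux} and \name{Pauly} \cite{LP,LPj} call this \emph{lazy improvement}. They prove that it terminates in quadratically many steps, and that a player with an acyclic preference settles down even if her opponents never do. They also stress that no player needs to know another's preference, and that nothing has to be remembered beyond the current strategy profile.

A strategy, however, prescribes choices even at vertices that its own earlier choices rule out. No behaviour of the opponents can reveal these counterfactual choices, whose interpretation is delicate \cite{R}, and lazy improvement in effect uses them as a memory. Deleting them turns a strategy into a \emph{plan}, i.e.~a strategy of the reduced normal form. By \cite[Example 32]{LP}, improvements of plans that look lazy may cycle. That example leaves open whether a more careful rule for updating plans would do, and if not, how much has to be remembered.

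We answer the first question in the negative, and quantify the second. Consider two-player trees of depth $d$ in which each plan is compatible with at most $p$ leaves. A pair of plans takes $O(p\log p)$ bits, while a strategy profile may take $\Theta(p^2)$ bits. The number of bits that a semi-potential needs for its whole state depends on what is asked of it:
\begin{itemize}
\item If updates may depend on both preferences, the pair of plans is enough, and termination remains quadratic (Proposition~\ref{prop:coupled}).
\item If the dynamics is uncoupled, some trees of depth five require $\Omega(p^{5/4})$ bits (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). So the pair of plans is not enough, and neither is any bounded number of past pairs. This is our main result.
\item Uncoupled dynamics can manage with $O(d\,p^{5/4}\log p)$ bits, starting from any pair of plans and a blank memory (Theorem~\ref{thm:upper}). Hence $5/4$ is the exact exponent for every fixed depth $d\geq5$.
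\item If updates ignore the preferences, or if they are uncoupled and tolerate a player with a cyclic preference, some trees of depth three require $\Omega(p^2)$ bits. On these trees lazy improvement is optimal up to a factor $1+o(1)$ (Proposition~\ref{prop:blind}).
\end{itemize}

The question of what uncoupled players must remember goes back to \name{Hart} and \name{Mas-Colell} \cite{HM1,HM2}; see also \cite{B,JLSW}. For finding a pure equilibrium of a game in normal form, the current profile is in general not enough, but two periods of recall suffice with randomization \cite{HM2}, and three without \cite{JLSW}. The players there are free to search through the profiles. A semi-potential has no say in who moves next or to which outcome, and our lower bound exploits this. We borrow from \name{Hart} and \name{Mansour} \cite{HMa} the view of uncoupled dynamics as communication protocols. Other terminating restrictions of improvement in sequential games \cite{BGHL,M} work with full strategies, and we know of no earlier lower bound on the memory of a semi-potential.

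Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:def} introduces semi-potentials with memory. Section~\ref{sec:first} gives the quadratic lower bound, whose proof is a simple version of the main argument in Section~\ref{sec:second}. Sections~\ref{sec:term} and~\ref{sec:store} contain the matching construction. Section~\ref{sec:limits} discusses running time and what remains open.

\section{Background and Notation}\label{sec:background}

There are two players, $a$ and $b$. The letters $x$ (she) and $y$ (he) always stand for these two players, in either order. Logarithms are binary, and $[m]:=\{1,\dots,m\}$.

\begin{definition}[Game trees]
A \emph{game tree} is a finite rooted tree with $n\geq2$ leaves, in which each internal vertex belongs to a player and has at least two children, ordered from left to right. The leaves are the outcomes. A \emph{play} is a path from the root to a leaf, and the \emph{depth} $d$ is the largest number of edges in a play. A \emph{preference} of $x$ is a binary relation $\prec_x$ on the leaves, acyclic unless stated otherwise.
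\end{definition}

\begin{definition}[Strategies and plans]
A \emph{strategy} of $x$ selects a child of every $x$-vertex. A \emph{plan of $x$ at $v$} is a subtree with root $v$ that contains exactly one child of each of its $x$-vertices, and all children of each of its $y$-vertices. Following a strategy $\sigma$ from $v$ yields a plan $\sigma[v]$. If no vertex is mentioned, the root is meant.
\end{definition}

A plan of $a$ and a plan of $b$ share exactly one leaf. The leaves that $x$ can obtain by changing her own plan are those in the plan of $y$. Given a play, a \emph{side child} of one of its vertices is a child that is not on the play. A plan of $x$ containing a given leaf consists of the play to this leaf, together with an arbitrary plan at each side child of each $y$-vertex of that play.

\begin{definition}[Width]
Let $p_x(v)$ be the largest number of leaves in a plan of $x$ at $v$. The \emph{width} $p$ of the tree is the larger of $p_a$ and $p_b$ at the root.
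\end{definition}

So $p_x$ is $1$ at a leaf, the maximum over the children at an $x$-vertex, and the sum over the children at a $y$-vertex. The second part of the next lemma is essentially the familiar bound on the size of a read-once formula by the product of its certificate sizes.

\begin{lemma}\label{lem:width}
Let $U$ be a set of pairwise incomparable vertices in the subtree at $v$.
\begin{enumerate}
\item If $U$ lies in a plan of $x$ at $v$, then $\sum_{w\in U}p_x(w)\leq p_x(v)$.
\item In any case $\sum_{w\in U}p_a(w)p_b(w)\leq p_a(v)p_b(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, replace the part of the plan below each $w\in U$ by a largest plan at $w$. For the second, if $v$ belongs to $x$, summing over its children gives $\sum_w p_x(w)p_y(w)\leq p_x(v)\sum_w p_y(w)=p_x(v)p_y(v)$. The claim follows by induction on the tree.
\end{proof}

In particular there are at most $p_a(v)p_b(v)$ leaves below $v$, and $n\leq p^2$. A vertex can thus be named with $O(\log p)$ bits. A plan of $x$ at $v$ is determined by $v$ and its leaves, and takes $O(p_x(v)\log p)$ bits.

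Let a strategy profile induce the leaf $z$, and let $z'$ be a leaf in the plan of $y$ with $z\prec_x z'$. The \emph{lazy improvement} of $x$ to $z'$ redirects her choices along the play to $z'$ and keeps all other choices. We use the following result.

\begin{theorem}[{\cite[Theorem 17 and Corollary 18]{LP}}]\label{thm:lazy}
In any sequence of lazy improvements, a player with an acyclic preference moves finitely often, even if the other preference is cyclic. If both are acyclic, the sequence has at most $(n-1)^2$ steps.
\end{theorem}

\section{Defining \emph{semi-potentials with memory}}\label{sec:def}

We let the dynamics run on an arbitrary finite set of states, of which the current plans are the visible part.

\begin{definition}[Schemes]
A \emph{scheme} for a game tree consists of the following.
\begin{itemize}
\item A finite set $Q$ of states. Each $q\in Q$ displays plans $P_a(q)$ and $P_b(q)$, with common leaf $z(q)$. Each pair of plans is displayed by a designated \emph{initial} state.
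\item For each pair of preferences, update maps $F_a$ and $F_b$. Whenever $z$ is a leaf of $P_y(q)$ and $z(q)\prec_x z$, the state $q'=F_x(q,z)$ is defined and satisfies $z(q')=z$ and $P_y(q')=P_y(q)$. We call this step a \emph{move} of $x$ to $z$.
\end{itemize}
A \emph{run} is a sequence of moves from an initial state. The scheme is a \emph{semi-potential} if all runs are finite, for all acyclic preferences. Its \emph{size} is $\log|Q|$.
\end{definition}

A run cannot be extended exactly when the displayed plans form a Nash equilibrium. Both players may read the whole state, and may overwrite all of it except for the opponent's plan. Lower bounds on the size therefore cover private memories, recall of past plans, explicit messages, and signals hidden in the plans themselves.

\begin{definition}[Kinds of schemes]
A scheme is
\begin{itemize}
\item \emph{reduced}, if its states are just the pairs of plans;
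\item \emph{uncoupled}, if each $F_x$ depends on the preferences only through $\prec_x$;
\item \emph{blind}, if $F_x(q,z)$ is the same for all preferences for which it is defined;
\item \emph{robust}, if it is defined and uncoupled for cyclic preferences too, and in every run a player with an acyclic preference moves finitely often.
\end{itemize}
\end{definition}

For fixed preferences, the moves of a reduced semi-potential form a semi-potential of the reduced normal form in the sense of \cite{K,LP}. Conversely, such a relation yields update maps by taking the first suitable successor in some fixed order. So nothing is lost by using maps instead of relations.

\begin{observation}\label{obs:lazy}
Lazy improvement is a blind and robust semi-potential of size less than $p^2$.
\end{observation}
\begin{proof}
Take the strategy profiles as states and apply Theorem~\ref{thm:lazy}. If the internal vertex $v$ has $c_v$ children, the size is $\sum_v\log c_v\leq\sum_v(c_v-1)=n-1$.
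\end{proof}

The mere existence of a semi-potential survives the passage to plans. The argument is the usual one for making a winning strategy in a reachability game positional.

\begin{proposition}\label{prop:coupled}
Every game tree has a reduced semi-potential whose runs have at most $(n-1)^2$ moves.
\end{proposition}
\begin{proof}
Fix the preferences, and let $H(\sigma)$ be the length of the longest lazy improvement sequence from the profile $\sigma$. For each pair of plans $q$, pick a profile $\sigma_q$ that yields $q$ and minimizes $H$ among such profiles. Let $\sigma'$ be the lazy improvement of $\sigma_q$ by $x$ to $z$, and let $q'=F_x(q,z)$ be its pair of plans. Then $H(\sigma_{q'})\leq H(\sigma')<H(\sigma_q)\leq(n-1)^2$.
\end{proof}

The choice of $\sigma_q$ uses both preferences. We shall see that this cannot be avoided.

\section{Lower bound for blind and robust schemes}\label{sec:first}

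For $m\geq2$, let $G_m$ be the tree in which $a$ chooses $i\in[m]$, then $b$ chooses $j\in[m]$, and then $a$ chooses $c\in\{0,1\}$. Its width is $2m$, and $G_2$ is the tree of \cite[Example 32]{LP}. On $G_m$, lazy improvement has size $m^2+(m+1)\log m$.

\begin{proposition}\label{prop:blind}
Every semi-potential for $G_m$ that is blind or robust has size at least $m^2-m$.
\end{proposition}
\begin{proof}
Given $\eta\in\{0,1\}^{m\times m}$, say that $b$ wins at the leaf $(i,j,c)$ if $c\neq\eta_{ij}$, and let him prefer winning to losing. In the blind case let $a$ have the opposite preference, and in the robust case let $\prec_a$ be the full relation. Either way, the values of $F_a$ do not depend on $\eta$.

Let $b$ win at $z(q)$. For every $i$ his plan contains one vertex $(i,j_i)$, and $a$ can move to the leaf $(i,j_i,\eta_{ij_i})$, where he loses. Unless her new plan chooses $\eta_{ij}$ at $(i,j)$ for all $j$, he can then move to a win again. Call $q$ \emph{stuck} for $\eta$ if this second move is impossible for every $i$.

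Every $\eta$ has a stuck state. Otherwise, from an initial state where $b$ wins, there would be a run in which he moves infinitely often. But $\eta$ can be read off the $m$ new plans of $a$, so it is determined by a stuck state together with the $m$ bits $\eta_{ij_i}$. Hence $|Q|\cdot2^m\geq2^{m^2}$.
\end{proof}

\section{Lower bound for uncoupled schemes}\label{sec:second}

The proof above breaks down for a general uncoupled scheme. In the blind case it gave $a$ a preference that reveals $\eta$, and an uncoupled $a$ could simply use it. We need a game in which each player's reasons for moving say nothing about the other's. Moreover, a player may describe part of her preference to the opponent at every move. So whenever a new plan matters, there must be too many possible moves for one state to prepare them all.

Let $T(I,J,K,L)$ be the tree of depth five in which the players alternate, starting with $a$, and choose
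\[
i\in[I],\qquad j\in[J],\qquad k\in\{0,\dots,K\},\qquad l\in[2L],\qquad c\in\{0,1\}.
\]
At the root we have $p_a=2JL$ and $p_b=2I(K+1)$.

\begin{theorem}\label{thm:lower}
Let $I,J,K,L\geq8$. Every uncoupled semi-potential for $T(I,J,K,L)$ has size at least
\[
\tfrac1{16}\min(IJL,\;JK,\;KL)-2 .
\]
This remains true if termination is required for linear preferences only.
\end{theorem}
\begin{proof}
Fix an uncoupled scheme. Draw independent uniform bits $\xi_{ijk}$ (for $k\geq1$) and $\eta_{ijkl}$ (for $k\geq0$). At the leaf $(i,j,k,l,c)$ let the payoffs be
\[
u_a=\begin{cases}1&\text{if }k=0,\\ 2&\text{if }k\geq1\text{ and }l\equiv\xi_{ijk}\pmod 2,\\ 0&\text{otherwise,}\end{cases}
\qquad\qquad
u_b=\begin{cases}0&\text{if }c=\eta_{ijkl},\\ 1&\text{otherwise.}\end{cases}
\]
Each player orders the leaves by payoff, breaking ties from left to right. Thus $F_a$ depends only on $\xi$, and $F_b$ only on $\eta$.

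A plan of $a$ \emph{leaks} at the vertex $(i,j,k)$ if it contains a leaf below this vertex with $u_a\leq1$ and $u_b=1$. A plan of $b$ has a \emph{lure} at $(i,j,k)$ if it contains a leaf below this vertex with $u_a=2$. Below each $(i,j,k)$, at least $L$ values of $l$ give $u_a\leq1$. Hence:
\begin{quote}
$(*)$ Given $\xi$, a fixed plan of $a$ containing $(i,j,k)$ fails to leak there with probability at most $2^{-L}$, and this event depends only on the bits $\eta_{ijkl}$ for $l\in[2L]$.
\end{quote}
Consider the following sets of states, where payoffs refer to the current leaf.
\begin{itemize}
\item $X_1$: we have $u_a=0$.
\item $X_2$: we have $u_b=0$, and the plan of $a$ leaks at $J/2$ or more of its $J$ vertices of depth three.
\item $X_3$: the leaf lies below some $(i,j,0)$, and the plan of $b$ has at least $K/4$ lures below $(i,j)$.
\end{itemize}
Let $X:=X_1\cup X_2\cup X_3$. Call a state \emph{stuck} if it is in $X$, but no sequence of one or two moves leads from it into $X$. We fix $q\in Q$ and bound the probability that it is stuck.

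\smallskip\noindent\emph{Stuck in $X_1$.}
Condition on $\xi$. This fixes $F_a$ and decides whether $q\in X_1$, which we assume. For every $i$, the plan $P_b(q)$ contains two sibling leaves with first coordinate $i$ and with $k=0$. Player $a$ can move to either of them, and one of them has $u_b=0$. The two resulting plans of $a$ do not depend on $\eta$. If $q$ is stuck, one of these two plans leaks at fewer than $J/2$ vertices. By $(*)$ and a union bound over the sets of non-leaking vertices, this has probability at most $2\cdot2^J\cdot2^{-LJ/2}\leq2^{-JL/4}$. These events are independent for different $i$, so $q$ is stuck in $X_1$ with probability at most $2^{-IJL/4}$.

\smallskip\noindent\emph{Stuck in $X_2$.}
If $q\in X_2$ and $P_a(q)$ leaks at a vertex with $k\geq1$, then $b$ can move to a leaf with $u_a=0$, and thus into $X_1$. So if $q$ is stuck in $X_2$, then $u_b(z(q))=0$ and $P_a(q)$ leaks at $J/2$ or more vertices of the form $(i,j,0)$. This property depends on $\eta$ alone. Condition on an $\eta$ that has it, which also fixes $F_b$.

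For each of these vertices, let $b$ move from $q$ to the leftmost leaf of $P_a(q)$ below it with $u_b=1$. His new plan does not depend on $\xi$. Its number of lures below $(i,j)$ is therefore binomial with parameters $K$ and $1/2$, independently for different $j$. If $q$ is stuck, all these numbers are below $K/4$, since otherwise the move leads into $X_3$. By \name{Hoeffding}'s inequality \cite{H}, each is below $K/4$ with probability at most $e^{-K/8}$. So $q$ is stuck in $X_2$ with probability at most $e^{-JK/16}$.

\smallskip\noindent\emph{Stuck in $X_3$.}
Condition on $\xi$. This fixes $F_a$ and the lures, and decides whether $q\in X_3$, which we assume. Let $z(q)$ lie below $(i,j,0)$. Below each lure $(i,j,k)$, the plan $P_b(q)$ contains two sibling leaves with $u_a=2$. Player $a$ can move to either, and one of them has $u_b=0$. If she moves to that one and her new plan leaks at $(i,j,k)$, then $b$ can move into $X_1$. So if $q$ is stuck, then for each lure one of two fixed plans fails to leak there. By $(*)$ this has probability at most $(2\cdot2^{-L})^{K/4}\leq2^{-KL/8}$.

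\smallskip
Let $B:=\frac1{16}\min(IJL,JK,KL)$. Each state is stuck with probability at most $3\cdot2^{-B}$. If $|Q|<2^{B-2}$, there are therefore $\xi$ and $\eta$ for which no state is stuck. Some leaf has $u_a=0$, so some initial state lies in $X_1$, and an infinite run starts there.
\end{proof}

\begin{corollary}\label{cor:lower}
For every $m\geq8$ there is a game tree of depth five and width $p=2m^4+2m$ on which every uncoupled semi-potential has size at least $m^5/16-2=\Omega(p^{5/4})$. For large $m$, this tree has no semi-potential that is both reduced and uncoupled.
\end{corollary}
\begin{proof}
Take $T(m,m^2,m^3,m^2)$. A reduced scheme has size $O(p\log p)$.
\end{proof}

By the same count, uncoupled players who recall only the last $r$ pairs of plans need $r=\Omega(p^{1/4}/\log p)$ on these trees.

\section{A matching scheme, first part: termination}\label{sec:term}

The exponent $5/4$ came from balancing three estimates in one particular family of trees. Nevertheless, no family of bounded depth gives a larger one.

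\begin{theorem}\label{thm:upper}
Every two-player game tree of width $p$ and depth $d$ has an uncoupled semi-potential of size $O(d\,p^{5/4}\log p)$.
\end{theorem}

In this section we describe the moves as if both preferences were known, and prove termination. Section~\ref{sec:store} shows that the mover needs only her own preference and some short notes left by the opponent.

We begin with two simplifications. First, each player $x$ extends her preference to a linear order and numbers the leaves accordingly by $u_x(z)\in[n]$. We provide a move for every increase of $u_x$. Second, we may assume that the players alternate. Indeed, let the state also hold the name of the last mover, and a copy of the state in which she began her current series of consecutive moves. When she moves again, she applies her update to the copy. This is legitimate, because the opponent's plan has not changed and $u_x$ has only grown. A series has fewer than $n$ moves, and the states at the ends of the series form an alternating run. The size grows by a constant factor.

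We use the standard maxmin notions. The \emph{value} $V_x(v)$ is $u_x(v)$ at a leaf, the maximum over the children at an $x$-vertex, and the minimum at a $y$-vertex. The \emph{prudent} strategy $\pi_x$ of $x$ picks the leftmost child maximizing $V_x$. The \emph{punishment} $\kappa_x$ is the strategy \emph{of $y$} that picks the leftmost child minimizing $V_x$. Going down the tree, $V_x$ never decreases within $\pi_x[v]$ and never increases within $\kappa_x[v]$. All three objects depend on $u_x$ alone. In particular, a player can be punished only if she explains how.

\begin{definition}[Trunk and blocks]
The \emph{trunk} consists of the vertices where both $p_a$ and $p_b$ exceed $p^{3/4}$. It is closed under ancestors and contains no leaf. Removing it leaves subtrees, called \emph{blocks}. For each block we fix one player $x$ with $p_x\leq p^{3/4}$ at its root, hence throughout, and call it an \emph{$x$-block}. A vertex $v$ is \emph{small} if $p_a(v)p_b(v)\leq p^{5/4}$. Small vertices lie in blocks.
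\end{definition}

The next definition is meant for a situation where $x$ will only move to leaves with $u_x\geq s$. Player $y$ steers towards subgames where he can deny her such leaves. Failing this, he steers towards $x$-blocks that are good for him. There her plans are short, so he can afford to tell her how to punish him.

\begin{definition}[Scores and offers]
Let $s\geq1$ be an integer. For $v$ in a block, the \emph{score} is
\[
f^s_y(v):=\begin{cases}\infty&\text{if }V_x(v)<s,\\ V_y(v)&\text{if }V_x(v)\geq s\text{ and $v$ is in an $x$-block},\\ 0&\text{if }V_x(v)\geq s\text{ and $v$ is in a $y$-block.}\end{cases}
\]
In the trunk, $f_y^s$ is the maximum over the children at a $y$-vertex, and the minimum at an $x$-vertex. The \emph{offer} $O^s_y$ is the following strategy of $y$. In the trunk it picks the leftmost child of maximal score. At a vertex $v$ of a block it follows $\kappa_x$ if $V_x(v)<s$, and $\pi_y$ otherwise.
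\end{definition}

Since $V_x\geq1$ everywhere, $f_y^1$ and $O_y^1$ depend on $u_y$ alone.

\begin{lemma}\label{lem:score}\hfill
\begin{enumerate}
\item $f^s_y(v)\leq f_y^{s+1}(v)$.
\item The score $f_y^s$ never decreases when going down within $O_y^s[v]$.
\item If $v$ belongs to $y$ and $t:=f_y^s(v)$ is finite, then $f_x^{t+1}(w)\geq s$ for every child $w$ of $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. In a block, raising $s$ can only turn scores into $\infty$. Maxima and minima preserve the inequality.

2. At trunk vertices this holds by definition. In a block, once $V_x<s$ the offer follows $\kappa_x$, so the score stays infinite. Until then it follows $\pi_y$, so $V_y$ does not decrease.

3. Every child $w$ of $v$ has $f_y^s(w)\leq t$. This is the definition if $v$ is in the trunk, and otherwise follows from $V_x(w)\geq V_x(v)\geq s$ and $V_y(w)\leq V_y(v)$. So it suffices to show that $f_y^s(w)\leq t$ implies $f_x^{t+1}(w)\geq s$, for every vertex $w$.

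In an $x$-block the premise gives $V_y(w)\leq t$, so $f_x^{t+1}(w)=\infty$. In a $y$-block it gives $V_x(w)\geq s$, and $f_x^{t+1}(w)$ is $V_x(w)$ or $\infty$. In the trunk we use induction from below. At a $y$-vertex all children satisfy the premise and $f_x^{t+1}$ is a minimum. At an $x$-vertex some child satisfies it and $f_x^{t+1}$ is a maximum.
\end{proof}

Besides the plans, the scheme maintains a \emph{spine}, which is an initial segment of the internal vertices of the current play. Each spine vertex $v$ has two non-negative integer \emph{labels} $\lambda_a(v)$ and $\lambda_b(v)$, and some spine vertices of the player who is to move are \emph{marked}.

\begin{definition}[Soundness]
Let $z$ be the current leaf, and let $x$ be the player to move. The configuration is \emph{sound} if the following hold.
\begin{enumerate}
\item[(A)] Both labels are non-decreasing down the spine, with $\lambda_a\leq u_a(z)$ and $\lambda_b\leq u_b(z)$.
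\item[(B)] If $v$ is an $x$-vertex of the spine, then $f_y^{\lambda_x(v)+1}(w)\geq\lambda_y(v)$ for all its children $w$. The same holds with $x$ and $y$ exchanged.
\item[(C)] Let $w$ be a side child of an $x$-vertex $v$ of the spine. If $v$ is unmarked, the plan of $y$ continues at $w$ as $O_y^{\lambda_x(v)+1}[w]$. If $v$ is marked, it continues as $\pi_y[w]$, and moreover $v$ is small and $V_y(w)\geq\lambda_y(v)$.
\item[(D)] Every play to which $x$ can move leaves the current play at a spine vertex.
\end{enumerate}
\end{definition}

The moves are as follows. The first mover of a run chooses leftmost children off her new play. The second mover, say $y$, uses $O^1_y$ off his new play. All internal vertices of this play become the spine, with labels $0$ and no marks. The result is sound.

At any later move, let $x$ go to $z'$, leaving the current play at the spine vertex $g$. This vertex belongs to $x$. Put $s:=\lambda_x(g)+1$. The spine is cut just after $g$, the label $\lambda_x(g)$ is raised to $s$, and all marks are erased.
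\begin{itemize}
\item If $g$ was unmarked, the move is \emph{regular}. Every internal vertex $v$ of the new play below $g$ is appended to the spine, with $\lambda_x(v):=s$ and $\lambda_y(v):=f^s_y(v)$. The appended $y$-vertices that are small are marked.
\item If $g$ was marked, the move is \emph{irregular}. Nothing is appended. At each side child $w$ of a $y$-vertex of the new play below $g$, player $x$ adopts the plan $\kappa_y[w]$.
\end{itemize}
In both cases, at each side child $w$ of a $y$-vertex $v$ of the new spine, she adopts $\pi_x[w]$ if $v$ is marked, and $O_x^{\lambda_y(v)+1}[w]$ otherwise. This specifies her whole plan.

\begin{lemma}\label{lem:sound}
These moves preserve soundness, and every alternating run is finite.
\end{lemma}
\begin{proof}
By (D), the vertex $g$ is indeed on the spine. By (A) we have $u_x(z')>u_x(z)\geq s-1$, so $u_x(z')\geq s$ and (A) is preserved for $\lambda_x$. At the retained vertices, (B) is preserved by Lemma~\ref{lem:score}.1. Let $h$ be the child of $g$ on the new play.

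In a regular move, the path from $h$ to $z'$ lies in $O_y^s[h]$ by (C). By (B), Lemma~\ref{lem:score}.2 and $u_x(z')\geq s$, the scores along this path satisfy
\[
\lambda_y(g)\leq f_y^s(h)\leq\dots\leq f_y^s(z')\leq u_y(z').
\]
So the new labels are finite, and (A) holds. Condition (B) follows from parts 1 and 2 of Lemma~\ref{lem:score} at appended $x$-vertices, and from part 3 at appended $y$-vertices. A newly marked vertex $v$ lies in a block and has a finite score, so its children $w$ satisfy $V_x(w)\geq V_x(v)\geq s=\lambda_x(v)$. The rest of (C) holds by construction. Condition (D) holds because the spine contains all internal vertices of the new play.

In an irregular move, the path from $h$ to $z'$ lies in $\pi_y[h]$ by (C). Hence $V_y(v)\leq u_y(z')$ for every $v$ on this path. In particular $\lambda_y(g)\leq V_y(h)\leq u_y(z')$, which gives (A). Condition (C) holds by construction. If $y$ deviates at a vertex $v$ below $g$ to a side child $w$, he faces $\kappa_y[w]$ and obtains at most $V_y(w)\leq V_y(v)\leq u_y(z')$. This gives (D).

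Finally, list the label of the owner of each spine vertex, from the root downwards, and pad the list with zeros to length $d$. A move keeps the entries before $g$ and raises the entry at $g$. So the list increases lexicographically within $\{0,\dots,n\}^d$.
\end{proof}

\section{A matching scheme, second part: what is stored}\label{sec:store}

After a move of $y$, the state holds both plans, the spine, the marks and the labels, with one exception. At the block vertices that $y$ has just appended, $\lambda_x$ is left blank. In addition the state holds the following \emph{notes} of $y$.
\begin{enumerate}
\item[(N1)] The value $V_y$ at every block root.
\item[(N2)] The plan $\pi_y[v]$ for every $v$ on the current play and every $v\in R_y$. Here $R_y$ contains all block roots whose parent belongs to $x$. For each $y$-vertex that has block roots among its children, it also contains the leftmost of them with maximal $f_y^1$.
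\item[(N3)] The number $u_y$ for every leaf below the first small vertex of the current play.
\item[(N4)] For every $y$-vertex $v$ of the spine with $\lambda_y(v)>0$, the plans $O_x^{\lambda_y(v)+1}[w]$ at its children $w$.
\item[(N5)] For every $y$-vertex $v$ of the trunk that lies in the plan of $y$, and whose path from the root leaves the current play at a spine vertex $g$, the plans $O_x^{t+1}[w]$ at its children $w$. Here $t:=f_y^{\lambda_x(g)+1}(v)$, and $v$ is skipped if $t=\infty$.
\item[(N6)] For every $y$-vertex $v$ that lies in the plan of $y$ and in an $x$-block, and that is not small, the plans $\kappa_y[w]$ at its children $w$.
\end{enumerate}
An initial state holds just the plans. The first mover of a run adds only (N1) and (N2).

\begin{lemma}\label{lem:uncoupled}
The player $x$ who moves can compute the next state from $u_x$, the current state and her target leaf.
\end{lemma}
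\begin{proof}
The first move depends on the mover's preference alone. At later moves $x$ has (N1), so she knows all scores of both players in the trunk and at the block roots. She can thus follow any offer through the trunk. Consider a regular or irregular move, with $g$ and $s$ as before.

\smallskip\noindent\emph{Labels.}
A blank label $\lambda_x(v)$ is a finite score, so it is $V_x(v)$ in a $y$-block and $0$ in an $x$-block. She fills it in. The new labels that she has to store are $s$ and scores in the trunk.

\smallskip\noindent\emph{Her plan.}
She knows $\pi_x$ and $O^1_x$, which settles the $y$-vertices of the new spine that are marked or have $\lambda_y=0$. The latter include all those appended in a $y$-block. The remaining retained vertices are covered by (N4), and those appended in the trunk by (N5). An unmarked $y$-vertex $v$ appended in an $x$-block has $\lambda_y(v)=V_y(v)$. Its children $w$ satisfy $V_y(w)<\lambda_y(v)+1$, so $O_x^{\lambda_y(v)+1}[w]=\kappa_y[w]$, and (N6) applies. In an irregular move she also needs $\kappa_y$ below $g$. Since $g$ is small and on the old play, (N3) provides it.

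\smallskip\noindent\emph{Her notes.}
Her versions of (N1), (N2), (N3) and (N6) depend only on $u_x$, her new plan and the new play. Her versions of (N4) and (N5) consist of plans $O_y^r[w]$, where $w$ is a child of an $x$-vertex $v$ lying in the trunk or on the new spine. She knows which plans are required, since this involves only her own labels, and labels and scores in the trunk. It remains to compute them.

For any vertex $w'$ of a block, $O_y^r[w']$ follows $\pi_y[w']$ until $V_x<r$, and $\kappa_x$ from there on. So she can compute it if $V_x(w')<r$, or if she knows $\pi_y[w']$. We also have the following.
\begin{quote}
$(\dagger)$ If $v$ is in the trunk, every block root $e$ in $O_y^r[v]$ with $V_x(e)\geq r$ lies in $R_y$.
\end{quote}
This is clear if the parent of $e$ belongs to $x$. Otherwise $e$ is the leftmost child of maximal score, and this score is finite. All block roots among these children then have finite scores, so $f_y^r$ and $f_y^1$ agree on them, and $e\in R_y$.

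If $v$ is in the trunk, $(\dagger)$ and (N2) thus let her compute $O^r_y[w]$. If $v$ is a spine vertex in a block, it suffices that $v$ lies in one of the plans listed in (N2), because that plan then contains $\pi_y[w]$. This holds if $v$ is on the old play. Otherwise $v$ was appended by a regular move. The path from $g$ to $v$ follows $O^s_y$, with finite scores below $g$, so inside the block it follows $\pi_y$. If $g$ is in the block, then $v$ lies in $\pi_y[g]$, which is listed. If $g$ is in the trunk, then $v$ lies in $\pi_y[e]$ for the root $e$ of its block, and $e\in R_y$ by $(\dagger)$.

\smallskip
At the second move of a run, the mover needs no help with the plan, and the new (N4) is empty. As shown above, the new (N5) requires only (N1) and (N2), which the first mover has supplied.
\end{proof}

\begin{lemma}\label{lem:size}
A state takes $O(d\,p^{5/4}\log p)$ bits.
\end{lemma}
\begin{proof}
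We count stored numbers and leaves of stored plans, each of which costs $O(\log p)$ bits. The current plans and the labelled spine contribute $O(p+d)$. Applying Lemma~\ref{lem:width}.2 to the trunk vertices of each depth gives, for both players,
\begin{equation}\label{eq:trunk}
\sum_{v\text{ in the trunk}}p_x(v)\;\leq\;d\,\frac{p^2}{p^{3/4}}\;=\;d\,p^{5/4}.
\end{equation}
A vertex $v$ has at most $p_a(v)+p_b(v)$ children, so \eqref{eq:trunk} bounds (N1). In (N2), the current play contributes at most $(d+1)p$. The children of a trunk vertex $v$ that are in $R_y$ contribute at most $p_y(v)$ together, so \eqref{eq:trunk} applies again. The note (N3) has at most $p^{5/4}$ entries.

In (N4), (N5) and (N6), a $y$-vertex $v$ contributes at most $\sum_w p_x(w)=p_x(v)$. This sums to at most $dp$ in (N4), and to at most $d\,p^{5/4}$ in (N5). A vertex in (N6) has $p_x(v)\leq p^{3/4}$ and is not small, so $p_y(v)>p^{1/2}$. By Lemma~\ref{lem:width}.1, the plan of $y$ contains at most $p^{1/2}$ such vertices at each depth. Hence (N6) contributes at most $d\,p^{1/2}p^{3/4}$.
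\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let a state be a pair of plans with a bit string of the length given by Lemma~\ref{lem:size}. Let $F_x$ perform the computation of Lemma~\ref{lem:uncoupled}. On strings where this does not produce a legal move, which never occur in a run, let it make a fixed legal move to the target. The scheme is uncoupled, and its alternating runs are finite by Lemma~\ref{lem:sound}. The reduction at the start of Section~\ref{sec:term} takes care of the other runs.
\end{proof}

\section{Some limits}\label{sec:limits}

Memory can thus be saved by giving up blindness and robustness. Time cannot be saved at all. The quadratic bound is tight for lazy improvement by \cite[Observation 19]{LP}, and the following example shows that no other scheme does better, whatever its size and even if it is coupled.

\begin{example}\upshape
Take a path $v_{-1},v_0,v_1,\dots,v_m$ with root $v_{-1}$ and alternating owners. Give each of $v_{-1}$ and $v_0$ a further $m$ leaf children, worth $1,\dots,m$ to its owner. For $k\in[m]$, give $v_k$ a leaf child $z_k$ worth $m+1$ to its owner, and give $v_m$ a second leaf child $z_{m+1}$. All other payoffs are $0$.

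If the current leaf is $z_{k+1}$ with $k\in[m]$, the owner of $v_k$ has payoff $0$. Her opponent's plan contains the current play, and hence her $m$ leaves near the root as well as $z_k$. So she can make $m+1$ moves in a row, ending at $z_k$. Starting from $z_{m+1}$, every scheme therefore has a run of $m(m+1)$ moves on this tree with $3m+1$ leaves.
\end{example}

For the scheme of Theorem~\ref{thm:upper}, our proof bounds the length of a run only by $O((n+1)^{d+1})$. We do not know whether the same size is compatible with quadratic termination. Nor do we know whether the factor $d$ in the size is needed. For two-player trees of unrestricted depth, Corollary~\ref{cor:lower} and Observation~\ref{obs:lazy} leave the exponent between $5/4$ and $2$.

\end{document}
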